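# Simulated annealing and the Bisous model: doubly exponential running times on polyhedral windows

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Stoica, Gregori and Mateu proved that simulated annealing converges for the Bisous object point process when a configuration contains at most $\delta$ objects. This paper studies how fast the convergence can be, for their line pattern with its published parameters, on polyhedral windows with rational vertices of fixed denominator. We construct disconnected windows on which $\exp(2^{c\delta})$ sweeps do not suffice to come within $c\,\delta^{2/3}/\log\delta$ of the minimal energy. This holds for every cooling schedule if the proposals have bounded densities, and for every sampler preserving the tempered laws if the cooling is logarithmic. Conversely, $\exp(2^{C\delta})$ sweeps of logarithmic cooling always suffice. With a schedule independent of the window, the worst-case error per object of the best configuration found in $n$ sweeps is of order $(\log\log n)^{-1/3}$, up to a factor $\log\log\log n$. Neither class of algorithms can improve the exponent $1/3$.

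*2020 Mathematics Subject Classification:* 60G55, 60J22, 52C17, 68Q17.

*Keywords and Phrases:* Bisous model, object point process, simulated annealing, cooling schedules, lower bounds, depth-robust graphs, semi-algebraic sets.

## 1 Introduction

Filaments in a galaxy catalogue can be described as configurations of small segments that connect and align. The Bisous model of Stoica, Gregori and Mateu [16] is a probability law on such configurations, and it underlies a widely used filament finder [17]. A pattern is estimated by a configuration of maximal density,

$$\hat{\mathbf y}=\arg\max_{\mathbf y}p(\mathbf y)=\arg\min_{\mathbf y}U(\mathbf y),$$

where $U$ is the Gibbs energy. The optimization is carried out by simulated annealing.

For finite state spaces, convergence under logarithmic cooling is proved in [7, 9]. Spatial birth-and-death processes are treated in [14]. In [16], Metropolis-Hastings updates are grouped in sweeps of length $\delta$, the maximal number of objects. Convergence in total variation is obtained for temperatures of order $\delta/\log n$, provided the maximizers have positive measure. This schedule has the same form as in the finite case, so one might expect comparable running times. Exponential lower bounds are known for finite problems [5], and exponential time always suffices to search a system of $\delta$ binary variables. The finite-time guarantees of [13] for continuous domains allow the algorithm to miss a set of small volume, and so do not settle the question.

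We show that the worst-case running time for the Bisous model is doubly exponential in $\delta$, even for approximate solutions. We use the line pattern simulated in [16], with the same parameters and no data term. Only the window varies. It is a union of tetrahedra whose vertices have a fixed denominator, so no small number is hidden in its description.

The first part of the paper constructs the windows, which are disconnected and specially designed. Every configuration with energy within $c\,\delta^{2/3}/\log\delta$ of the minimum has a centre in a fixed set of volume at most $\exp(-2^{c\delta})$ (Theorem 1). The mechanism is repeated squaring. It is known to force doubly exponential precision in exact realizations of point configurations [8] and of disk graphs [15]; see [1] for related results on packing. An approximate optimizer can cut a chain of squarings by leaving out a few objects. To prevent this, we arrange the squarings along a depth-robust graph [6, 2], laid out in space in the manner of Kolmogorov and Barzdin [12].

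The second part concerns the algorithm. Theorem 2 gives a lower bound of $\exp(2^{c\delta})$ sweeps for two classes: arbitrary schedules with bounded proposal densities, and arbitrary invariant samplers with logarithmic cooling. Theorem 3 gives a matching upper bound for the algorithm of [16]. Theorem 4 and Corollary 1 show that the worst-case error per object of the best visited configuration decays like $(\log\log n)^{-1/3}$, up to a factor $\log\log\log n$. The upper bounds use an estimate from real algebraic geometry [4], the shifted grids of [10], and an entropy argument in the spirit of [11].

Finally, we discuss the scope of the results and the questions left open.

## 2 Object point processes: preliminaries and notations

Let $\nu$ be the Lebesgue measure and $e_1,e_2,e_3$ the standard basis of $\mathbb R^3$.

**Definition 1.** *A window of resolution $Q\in\mathbb N$ is a nonempty finite union $K$ of closed nondegenerate tetrahedra of diameter at most $1$, with vertices in $Q^{-1}\mathbb Z^3$.*

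An object $(k,\omega)$ has a centre $k\in K$, a unit orientation vector $\omega$ and two extremities $k\pm5.5\,\omega$. The reference measure $\mu=\mu_K$ is the law of the Poisson process of unit intensity on $K$, with independent uniform orientations. A configuration $\mathbf y$ has $n(\mathbf y)$ objects, and $\mathbf y_B$ consists of those with centre in $B$.

We recall the line pattern of ([16], Example 1). A configuration is *admissible* if its centres are at mutual distances greater than $10$. Two objects are *aligned* if $\omega\cdot\omega'\ge7/8$. Two objects of an admissible configuration are *connected* if they are aligned and, for one choice of sign,

$$|(k\pm5.5\,\omega)-(k'\mp5.5\,\omega')|\le 1/2 .$$

No other pair of their extremities is then within distance $1/2$. Since $|\omega+\omega'|^2\ge15/4$, connected objects satisfy

$$10.15\le|k-k'|\le11.5. \tag{1}$$

Let $n_s$ count the objects connected at exactly $s$ extremities, and let $n_r$ count the non-aligned pairs whose centres are at distance at most $12$. The energy of an admissible configuration is given by

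$$e^{-U(\mathbf y)}=\frac{p(\mathbf y)}{p(\emptyset)}=(0.001)^{n_0}\,(0.1)^{n_1}\,5^{n_2}\,(0.1)^{n_r}. \tag{2}$$

For other configurations, $U=+\infty$.

In an admissible configuration, each centre has fewer than $40$ others within distance $12$. Hence there is an absolute constant $A\ge1$ such that

$$|U(\mathbf y)-U(\mathbf y\setminus\{\xi\})|\le A,\qquad |U(\mathbf y)|\le A\,n(\mathbf y) \tag{3}$$

for admissible $\mathbf y$ and $\xi\in\mathbf y$. Moreover, $U$ is additive over groups of objects whose centres are more than $12$ apart.

Let $\delta=\delta(K)$ be the largest size of an admissible configuration, and let $V$ be the number of half-open unit lattice cubes meeting $K$. Each cube holds at most one centre, and distinct cubes congruent modulo $12$ are more than $10$ apart. Thus

$$\delta\le V\le12^3\delta,\qquad \nu(K)\le V. \tag{4}$$

Let $U_\star=U_\star(K)$ be the essential infimum of $U$ under $\mu$, and put $\Omega_\star=\{U=U_\star\}$. Since $U$ takes finitely many values, $\mu(\Omega_\star)>0$. Under the hypothesis of [16] that the maximizers of $p$ have positive measure, $\Omega_\star$ is the set of these maximizers. We write $\pi_\beta\propto e^{-\beta U}\mu$ for the law at temperature $T=1/\beta$, and $\pi_\infty=\mu(\cdot\mid\Omega_\star)$.

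The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except in Section 4.3.

## 3 Bisous model: windows with a very small set of good patterns

### 3.1 Definition of networks

Consider the unit vectors

$$u_1=e_1,\qquad u_2=e_2,\qquad u_3=(24,0,7)/25 .$$

They are linearly independent, and $u_2$ is orthogonal to the other two.

**Definition 2.** *A network is a finite directed acyclic graph with nodes in $\frac15\mathbb Z^3$ such that:*

- *(N1) for each node $z$ there is $u\in\{u_1,u_3\}$ such that all neighbours of $z$ are among $z\pm10u$, $z\pm10u_2$;*
- *(N2) no node has two parents on opposite sides, and a node without a parent has exactly one child;*
- *(N3) for distinct nodes $z,z'$ and integers $|j|\le4$, we have $|z-z'+11je_3|>12.6$, unless $j=0$ and the nodes are neighbours.*

At a node $z$, we write $a$ for a unit vector pointing to a parent and $b$ for one pointing to a child. The node is a *corner* if it has exactly one child and every parent direction is orthogonal to $b$, with at most one parent.

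Put $w=u\times u_2$, and choose two further vectors $g=g_z$ and $h$ as follows.

- If $z$ has two parents, take $g=a_1+a_2$ and $h=a_1$.
- Otherwise, take orthogonal $g,h\in\{\pm u,\pm u_2\}$, with $g=a$ if $z$ has a parent and $h=b$ if $z$ is a corner.

**Definition 3.** *Let $1/\rho\ge60$ be an integer. The cell of a node $z$ is the tetrahedron*

$$\Delta_z=z+\rho\,\mathrm{conv}\{0,\ g,\ g+h,\ g+w\}.$$

*The column of $z$ consists of the five cells $\Delta_z+11je_3$, $0\le j\le4$. The window of the network is the union of all columns.*

This window has resolution $25/\rho$. Each of $g$, $g+h$, $g+w$ has norm less than $3$, and scalar product at least $1$ with every parent direction. Therefore, for $v\in\Delta_z-z$ and all parent and child directions $a,b$,

$$|v|\le3\rho\le\tfrac1{20},\qquad |v|\le3\,a\cdot v,\qquad b\cdot g\le0. \tag{5}$$

At a corner we also have $b\cdot v\ge0$.

**Lemma 1.** *Let $z'$ be a child of $z$, and let $z+v\in\Delta_z$ and $z'+v'\in\Delta_{z'}$ be at distance greater than $10$. Then $|v'|\le4|v|$. If $z$ is a corner, then $|v'|\le|v|^2$.*

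*Proof:* Write $z'=z+10b$. Expanding $|10b+v'-v|^2>100$ gives

$$-20\,b\cdot v'<|v'-v|^2-20\,b\cdot v\le2|v'|^2+2|v|^2-20\,b\cdot v .$$

The vector $-b$ points from $z'$ to a parent, so by (5) the left side is at least $\frac{20}3|v'|$. Since $|v'|\le1/20$, we obtain

$$6|v'|\le2|v|^2-20\,b\cdot v .$$

The right side is always at most $24|v|$, and it is at most $2|v|^2$ at a corner. □

A cell contains at most one centre of an admissible configuration. A column is called *full* if its five cells are occupied.

**Lemma 2.** *On the window of a network with $M$ nodes, we have $\delta=5M$, the maximizers of $p$ have positive measure, and $U_\star=-M\log(5/4)$. An admissible configuration in which $r$ columns are not full satisfies*

$$U(\mathbf y)\ge U_\star+r\log(5/4).$$

*Proof:* By (N3) and (5), there are three possibilities for the distance between points of different cells. It lies in $[9.9,10.1]$ for cells of neighbouring nodes with the same index $j$. It lies in $[10.9,11.1]$ for consecutive cells of a column. In all other cases it exceeds $12.5$. By (1), only objects in consecutive cells of a column can be connected.

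A connected component with $i$ objects contributes to (2) a factor $0.001$ if $i=1$, and at most $5^{i-2}/100$ if $2\le i\le5$. This is less than $1$ for $i\le4$ and equals $5/4$ for $i=5$. Hence $U(\mathbf y)\ge-(M-r)\log(5/4)$.

It remains to attain the value $-M\log(5/4)$ on a set of positive measure. We choose points $z+t_zg_z$, with $0<t_z\le\rho$, treating parents before children. If $z'=z+10b$ is a child of $z$, then (5) gives

$$|z'-(z+t_zg_z)|^2=100-20\,t_z\,b\cdot g_z+t_z^2|g_z|^2>100 .$$

So any sufficiently small $t_{z'}>0$ keeps the new point at distance greater than $10$ from the points of all its parents.

Place objects of orientation $e_3$ at all points $z+t_zg_z+11je_3$, $0\le j\le 4$. The configuration is admissible, all objects are aligned, and each column is a connected filament of five segments. These properties hold with strict inequalities, so they survive small changes of centres and orientations. Since each cell is the closure of its interior, the resulting configurations have positive measure. □

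**Example 1. A staircase.** *Start at $(5,5,5)$ and take $18$ steps, alternately $10e_1$ and $10e_2$. This is a network, and all its nodes except the last are corners. With $\rho=1/60$, its window consists of $95$ tetrahedra inside the cube $[0,100]^3$ used in [16].*

*By Lemmas 1 and 2, every maximizer has a centre within $20^{-2^{18}}<10^{-341000}$ of the last node. Suppose that an algorithm starts from $\emptyset$ and proposes one centre at a time, from conditional densities bounded by $10^{100}$. Its probability of finding a maximizer in $10^{1000000}$ updates is less than $10^{-20000}$.*

If one column of the staircase is left empty, the squaring starts afresh after it. We now build networks in which a long chain survives many such omissions.

### 3.2 Construction of robust networks

We use the following theorem. It is obtained by applying the indegree reduction of Alwen, Blocki and Pietrzak ([2], Lemma 1) to the graphs of Erdős, Graham and Szemerédi [6]; see also ([3], Lemma 2.2 and Theorem 4.1).

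**Theorem A.** *There are $c_1,c_2>0$ such that, for every large $m$, some directed acyclic graph $H_m$ with at most $m$ vertices and indegrees at most $2$ has the following property. After the deletion of any set of at most $c_1m/\log m$ vertices, a directed path with at least $c_2m$ arcs remains.*

**Definition 4.** *A circuit is a finite directed acyclic graph whose vertices lie in $\mathbb Z^3$ and whose arcs join nearest neighbours, such that (N2) holds and no vertex meets both an arc parallel to $e_1$ and an arc parallel to $e_3$.*

**Lemma 3.** *For every large $m$ there is a circuit, contained in a cube of side $C\sqrt m$, in which the deletion of any set of at most $c_1m/\log m$ arcs leaves a directed path with at least $c\,m^{3/2}$ arcs.*

*Proof:* Let $L=\lceil2\sqrt m\rceil$. The points $(2i,3j,0)$, $1\le i,j\le L$, are called terminals. In the plane of height $0$, draw a directed base path along the segments $\{2i\}\times[0,3L+1]$, $i=1,\dots,L$. The segments are traversed in alternating directions and joined at their ends.

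The graph $H_m$ has at most $4m\le L^2$ arc ends. Assign them to distinct terminals, following the order of the base path. The vertices of $H_m$ are taken in topological order, and at each vertex the incoming arcs come before the outgoing arcs.

Consider an arc of $H_m$ with tail terminal $(2i,3j,0)$ and head terminal $(2i',3j',0)$. Give it a level $\lambda\in\{L,\dots,3L\}$, in such a way that arcs sharing the index $j$, or sharing the index $i'$, have different levels. This can be done greedily, because an arc conflicts with at most $2L-2$ others. Represent the arc by the directed lattice path, called its wire, with successive end and turning points

$$\begin{aligned}
&(2i,3j,0),\ (2i,3j,2\lambda),\ (2i,3j+1,2\lambda),\ (2i'+1,3j+1,2\lambda),\\
&(2i'+1,3j+2,2\lambda),\ (2i'+1,3j+2,2\lambda+1),\ (2i'+1,3j'+1,2\lambda+1),\\
&(2i',3j'+1,2\lambda+1),\ (2i',3j',2\lambda+1),\ (2i',3j',0).
\end{aligned}$$

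A wire has at least $4L$ arcs. It begins and ends with vertical pieces above its own terminals, and none of its other points lies above any terminal. Such a point of even height determines $(j,\lambda)$, and such a point of odd height determines $(i',\lambda)$. Hence the wires are simple and pairwise disjoint.

The union of the wires and the base path is acyclic, since each wire leads to a later terminal. Every turn involves the direction $e_2$, and the base path is parallel to $e_2$ at terminals. Only head terminals have two parents, and these lie in orthogonal directions. The only vertex without a parent is the start of the base path. So the union is a circuit, and it lies in a cube of side $CL$.

Charge a deleted arc of a wire to the tail of the corresponding arc of $H_m$. Charge a deleted arc of the base path to a vertex of $H_m$ if it lies between two terminals of that vertex. Each deletion charges at most one vertex. By Theorem A, some path of $H_m$ with at least $c_2m$ arcs avoids the charged vertices. Its wires, and the pieces of base path joining them, are intact. They form a directed path with at least $4Lc_2m$ arcs. □

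To turn a circuit into a network, put $u_1'=u_3'=u_2$ and $u_2'=u_1$. For an integer $S$, let $\Phi$ be the linear map defined by

$$\Phi e_i=10\,(2S\,u_i+u_i').$$

Replace each arc joining $x$ and $x+e_i$ by the polygonal line that starts at $\Phi x$ and makes $S$ steps $10u_i$, one step $10u_i'$, and $S$ more steps $10u_i$. Direct all these steps in the sense of the original arc. Their endpoints are the nodes.

**Lemma 4.** *There is an absolute constant $S$ for which this construction turns every circuit into a network.*

*Proof:* The nodes lie in $\frac15\mathbb Z^3$, and (N1) and (N2) follow from Definition 4. For (N3), it suffices to consider nodes with $|z-z'|\le60$.

Each polygonal line stays within distance $10$ of its chord. As $S\to\infty$, the map $\Phi/(20S)$ converges to the invertible map $e_i\mapsto u_i$. Lattice edges without a common vertex are at distance at least $1$, so for large $S$ their polygonal lines are more than $60$ apart.

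For two arcs with a common vertex, Definition 4 shows that the angle between the chords tends to $90^\circ$ or $180^\circ$. For large $S$ it exceeds $60^\circ$. Nodes of the two lines at distance at most $60$ then lie within $10+80/\sin60^\circ<103$ of the common endpoint. If $S\ge11$, they belong to the straight end pieces.

So either $z,z'$ lie on one polygonal line, or they lie on two straight pieces with a common endpoint. In both cases

$$z-z'=10\,(iu+i'u_2),\qquad u\in\{u_1,u_3\},$$

where $|i|+|i'|\ge1$ is the number of steps between them. If $|i|+|i'|\ge2$, the horizontal projection of $z-z'$ has length at least $9.6\sqrt2>13$. Otherwise the nodes are neighbours, and for $j\ne0$,

$$|z-z'+11je_3|^2\ge9.6^2+(11-2.8)^2>12.6^2 .$$

This proves (N3). □

**Theorem 1.** *There are an integer $Q_0$ and a constant $c_0>0$ with the following property. For every large $m$ there exist a window $K_m$ of resolution $Q_0$ and a Borel set $Z\subset K_m$ such that:*

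1. *$c\,m^{3/2}\le\delta\le C\,m^{3/2}$, and $K_m$ lies in a cube of side $C\delta^{1/3}$;*
2. *the maximizers of $p$ have positive measure, and $U_\star=-\frac\delta5\log\frac54$;*
3. *$\nu(Z)\le\exp(-2^{c_0\delta})$;*
4. *every configuration with $U(\mathbf y)\le U_\star+c_0\,\delta^{2/3}/\log\delta$ has a centre in $Z$.*

*Proof:* Apply Lemma 4 to the circuit of Lemma 3. Let $K_m$ be the window of the resulting network, with $\rho=64^{-S}/6$, and put $Q_0=25/\rho$. The circuit has between $c\,m^{3/2}$ and $C\,m^{3/2}$ arcs. Together with Lemma 2, this gives the first two statements.

Let $\mathbf y$ satisfy the inequality in the fourth statement. Delete each arc of the circuit whose polygonal line contains a node with a column that is not full. A node belongs to at most four lines. By Lemma 2, the number of deleted arcs is at most $20c_0\delta^{2/3}/\log\delta$. This is at most $c_1m/\log m$ if $c_0$ is small. So a directed path of $d=\lceil c\,\delta\rceil$ arcs remains.

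Follow the centres in the bottom cells along this path. Each arc consists of $S$ steps, one step leaving a corner, and $S$ further steps. By Lemma 1, the displacements $v,v'$ of the centres from their nodes at the two ends of the arc satisfy

$$|v'|\le4^S\,(4^S|v|)^2,\qquad\text{that is,}\qquad 64^S|v'|\le(64^S|v|)^2 .$$

At the start of the path, $64^S|v|\le1/2$ by (5). The last centre is therefore within $2^{-2^d}$ of its node.

Let $Z$ be the set of points of $K_m$ within this distance of some node. Then $\nu(Z)\le\delta\,2^{-3\cdot2^d}$, which gives the third statement for small $c_0$ and large $m$. □

## 4 Simulated annealing algorithm

### 4.1 The sampling dynamics

An algorithm produces admissible configurations $X_0=\emptyset,X_1,X_2,\dots$ A *sweep* consists of $\delta$ updates, and $Y_n=X_{n\delta}$.

In the algorithm of [16], sweep $n$ uses a Metropolis-Hastings kernel $P_\beta$ with $\beta=1/T_n$, which is reversible with respect to $\pi_\beta$. With probability $p_d>0$ it proposes the death of a uniformly chosen object, and it stays put if there is none. With probability $p_b>0$ it proposes a birth from a density $b(\mathbf y,\zeta)\ge p_1/\nu(K)$, where $p_1>0$. The tailored part of the birth density and the change moves may be arbitrary.

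By (3) and (4), for admissible $\mathbf y$ and $\xi\in\mathbf y$,

$$P_\beta(\mathbf y,\{\mathbf y\setminus\{\xi\}\})\ge\min\Big\{\frac{p_d}{n(\mathbf y)},\ \frac{p_bp_1e^{-A\beta}}{\nu(K)}\Big\}\ge\frac{\kappa\,e^{-A\beta}}{\delta}, \tag{6}$$

where $\kappa=\min\{p_d,12^{-3}p_bp_1\}$. Also, $P_\beta(\emptyset,\{\emptyset\})\ge\kappa$.

The next lemma applies to any sampler.

**Lemma 5.** *Let $(X_j)$ be a Markov chain started at $\emptyset$ whose $j$-th kernel preserves $\pi_{\beta_j}$, where $0<\beta_1\le\beta_2\le\cdots$. The law of $X_j$ has density at most $\exp(\nu(K)+2A\delta\beta_j)$, both with respect to $\mu$ and with respect to $\pi_{\beta_j}$.*

*Proof:* Consider the measures $\sigma_j=e^{\nu(K)}e^{\beta_j(A\delta-U)}\mu$. By (3) they increase with $j$, and $\sigma_1(\{\emptyset\})\ge1$. Since $\sigma_j$ is a multiple of $\pi_{\beta_j}$, it is preserved by the $j$-th kernel. By induction, the law of $X_j$ is at most $\sigma_j$. Both the density $d\sigma_j/d\mu$ and the total mass of $\sigma_j$ satisfy the stated bound. □

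### 4.2 Lower bound on the running time

We consider algorithms that satisfy one of the following conditions during their first $n$ sweeps.

- **(a) Bounded proposals.** Each update creates at most one new centre. Given the past, the probability that it creates one in a Borel set $E\subset K$ is at most $n\,\nu(E)$.
- **(b) Slow cooling.** The algorithm is a chain as in Lemma 5, with $\beta_j\le(\log n)^2$.

Condition (a) places no restriction on the acceptance rule or on the temperatures, which may be adaptive and non-monotone. For large $n$ it covers uniform births, births drawn uniformly in an attraction ball, and uniform displacements of fixed range.

Condition (b) places no restriction on the proposals, and it includes exact sampling from each tempered law. For large $n$ it covers the schedules $T_i=T_0/\log(i+1)$ with $T_0\ge1$. Both the theoretical and the practical schedule of [16] are of this type.

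**Theorem 2.** *Let $m$ be large, and let $n\le\exp(2^{c_0\delta/3})$. On the window $K_m$, every algorithm satisfying (a) or (b) obeys*

$$\mathbb P\Big(\min_{j\le n\delta}U(X_j)\le U_\star+c_0\frac{\delta^{2/3}}{\log\delta}\Big)\le\exp(-2^{c_0\delta-1}).$$

*In particular, the total variation distance between the law of $Y_n$ and $\pi_\infty$ is at least $1-\exp(-2^{c_0\delta-1})$.*

*Proof:* By Theorem 1, the event requires some $X_j$ to have a centre in $Z$. Under (a), this has probability at most $n^2\delta\,\nu(Z)$.

Under $\mu$, the probability of having a centre in $Z$ is at most $\nu(Z)$. So under (b), Lemma 5 and (4) bound the probability of the event by

$$n\delta\,\exp\big(12^3\delta+2A\delta\,2^{2c_0\delta/3}\big)\,\nu(Z).$$

For large $\delta$, both bounds are at most $\exp(-2^{c_0\delta-1})$. The last statement follows from $\pi_\infty(\Omega_\star)=1$. □

### 4.3 Cooling schedules and upper bounds

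In this section $K$ is any window of resolution $Q$, and the dynamics is the Metropolis-Hastings dynamics of Section 4.1. Constants may depend on $Q,p_b,p_d,p_1$, but not on $K$. We use the following result of Basu, Pollack and Roy ([4], Theorem 4.1.2).

**Theorem B.** *Consider a finite system of strict polynomial inequalities in $k$ real variables, of degrees at most $d\ge2$, with integer coefficients of bit length at most $\tau$. If it has a solution, then it has a rational solution whose coordinates have bit length at most $\tau d^{O(k)}$.*

**Lemma 6.** *Let $K'$ be $K$, or the intersection of $K$ with an axis-parallel box with integer vertices. Then*

$$\mu_{K'}\big(U=U_\star(K')\big)\ge\exp(-2^{C\delta(K')}).$$

*Proof:* If $U_\star(K')=0$, the empty configuration suffices, since (4) also holds for $K'$. Otherwise, choose $r\le\delta(K')$, tetrahedra $\Delta_1,\dots,\Delta_r$ of $K$, and an upper or lower open hemisphere for each index. Choose them so that $U=U_\star(K')$ on a set of positive measure of tuples with $k_i\in\Delta_i\cap K'$ and $\omega_i$ in the $i$-th hemisphere.

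Describe $k_i$ by its displacement from a vertex $z_i$ of $\Delta_i$, and describe $\omega_i$ by stereographic coordinates in the unit disk. This gives $5r$ variables, all bounded by $1$. Objects with $|z_i-z_j|>14$ do not interact, and faces of the box further than $1$ from $z_i$ impose no condition on $k_i$.

The constraints and the value of $U$ are therefore determined by the signs of at most $Cr^2$ nonzero polynomials. Each involves at most ten variables. After denominators are cleared, their degrees and integer coefficients are bounded by $C$. Their zero sets have measure zero. Hence there is a realizable pattern of strict signs on which the constraints hold and $U=U_\star(K')$.

By Theorem B, this pattern is realized at a rational point of bit length at most $2^{Cr}$. There each polynomial has absolute value at least $\exp(-2^{Cr})$. The derivatives are bounded nearby, so the pattern persists on a cube of side $\exp(-2^{Cr})$. In these coordinates $\mu_{K'}$ has density at least $e^{-\nu(K')}c^r/r!$. The claim follows from (4). □

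By (3), $\Lambda=e^{2A}$ is a local stability constant. We first consider the schedule of [16] with this constant.

**Theorem 3.** *Let $T_n=\delta\log\Lambda/\log(n+1)$, with $\Lambda=e^{2A}$. On every window of resolution $Q$, and for all $n\ge\exp(2^{C\delta})$, the law of $Y_n$ is within $1/4$ of $\pi_\infty$ in total variation.*

*Proof:* Write $\beta_i=1/T_i$ and $r=\lceil n/2\rceil$. Let $(Y_i')_{i\ge r}$ follow the same dynamics, with $Y_r'$ distributed according to $\pi_{\beta_r}$.

As in [16], we use the empty configuration as an atom. By (6), sweep $i$ ends at $\emptyset$ with probability at least $(\kappa/\delta)^\delta(i+1)^{-1/2}$, from every admissible state. The distance between the laws of $Y_n$ and $Y_n'$ is thus at most

$$\exp\big(-\lfloor n/2\rfloor(\kappa/\delta)^\delta(n+1)^{-1/2}\big). \tag{7}$$

The measures $e^{-\beta_i(U-U_\star)}\mu$ decrease with $i$, and the $i$-th one is preserved by sweep $i$. By induction, the law of $Y_n'$ dominates $\pi_{\beta_r}(\Omega_\star)\,\pi_\infty$. Its distance from $\pi_\infty$ is therefore at most

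$$1-\pi_{\beta_r}(\Omega_\star)\le e^{-\beta_r\eta}/\mu(\Omega_\star), \tag{8}$$

where $\eta$ is the smallest gap between distinct finite values of $U$.

By (2), the values of $e^{-U}$ are fractions with numerator and denominator at most $2^{C\delta}$. Hence $\eta\ge2^{-C\delta}$. By Lemma 6, both (7) and (8) are at most $1/8$ when $\log n\ge2^{C\delta}$ with $C$ large enough. □

For approximate optimization, we use a schedule that does not depend on the window.

**Theorem 4.** *Let $T_n=(1+\lfloor\log_2n\rfloor)^{-1/2}$. On every window of resolution $Q$, and for all $n\ge3$,*

$$\mathbb E\min_{j\le n\delta}U(X_j)\le U_\star+\frac{C\,\delta}{(\log\log n)^{1/3}}.$$

*Proof:* By (3), we may assume that $n$ exceeds a large constant. Let $i$ be the largest integer with $2^i-1\le n$. The $t=2^{i-1}$ sweeps numbered $2^{i-1},\dots,2^i-1$ all use $\beta=\sqrt i$. Put $\pi=\pi_\beta$, $P=P_\beta$, $J=t\delta$ and

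$$\ell=\lfloor\varepsilon(\log\log n)^{1/3}\rfloor,$$

where $\varepsilon>0$ is a small constant.

*Step 1: entropy.* Let $f_0,\dots,f_J$ be the densities with respect to $\pi$ of the successive states during these sweeps. Reversibility gives $f_{j+1}=Pf_j$. The entropies $H_j=\int f_j\log f_j\,d\pi$ are nonnegative, and $H_0\le C\beta\delta$ by Lemma 5. The inequality $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ yields

$$H_j-H_{j+1}\ge\iint\Big(\sqrt{f_j(\mathbf y')}-\sqrt{f_{j+1}(\mathbf y)}\Big)^2P(\mathbf y,d\mathbf y')\,\pi(d\mathbf y).$$

Put $f=J^{-1}\sum_{j<J}f_j$, $\tilde f=J^{-1}\sum_{j<J}f_{j+1}$ and $\psi=\sqrt f$. The function $(\sqrt x-\sqrt y)^2$ is jointly convex, and

$$\int\big(\sqrt f-\tilde f^{1/2}\big)^2d\pi\le\int|f-\tilde f|\,d\pi\le2/J .$$

Averaging over $j$ therefore gives

$$\iint(\psi(\mathbf y')-\psi(\mathbf y))^2P(\mathbf y,d\mathbf y')\,\pi(d\mathbf y)\le\frac{2H_0+4}{J}\le\frac{C\beta}{t}.$$

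We keep only the deaths and use (6), to obtain

$$\int\sum_{\xi\in\mathbf y}\big(\psi(\mathbf y)-\psi(\mathbf y\setminus\{\xi\})\big)^2\,\pi(d\mathbf y)\le\frac{C\delta\beta e^{A\beta}}{t}. \tag{9}$$

*Step 2: equilibrium in a box.* Tile space by a grid of half-open cubes $B$ of side $\ell$ with integer vertices. Retain those meeting $K$; there are at most $V$ of them. Let $B^\circ$ be the concentric cube of side $\ell-26$, and let $m_B$ count the unit cubes of $B\setminus B^\circ$ that meet $K$. By averaging over the integer translations of the grid, we may assume that

$$\sum_Bm_B\le78V/\ell .$$

Put $U_B=U_\star(K\cap B^\circ)$. For admissible $\mathbf y$, additivity and (3) give

$$\Big|U(\mathbf y)-\sum_BU(\mathbf y_{B^\circ})\Big|\le A\sum_Bm_B,\qquad\text{hence}\qquad\sum_BU_B\le U_\star+A\sum_Bm_B. \tag{10}$$

Consider the event

$$F_B=\{U(\mathbf y_{B^\circ})>U_B+Am_B+1/\ell\}.$$

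Under $\pi$, given $\mathbf z=\mathbf y\setminus\mathbf y_B$, the configuration $\mathbf x=\mathbf y_B$ has density proportional to $\exp(-\beta[U(\mathbf x\cup\mathbf z)-U(\mathbf z)])$ with respect to $\mu_{K\cap B}$. On $F_B$, the bracket exceeds $U_B+1/\ell$. The bracket equals $U_B$ when $\mathbf x$ has all its centres in $B^\circ$ and $U(\mathbf x)=U_B$. By Lemma 6, this last event has measure at least $\exp(-\ell^3-2^{C\ell^3})$. Hence

$$\pi(F_B\mid\mathbf z)\le\exp\big(\ell^3+2^{C\ell^3}-\beta/\ell\big)\le\ell^{-4}, \tag{11}$$

provided $\varepsilon$ is so small that $2^{C\ell^3}\le\sqrt\beta$.

*Step 3: comparison with equilibrium.* Define

$$D_B=\int\big(\psi(\mathbf y)-\psi(\mathbf y\setminus\mathbf y_B)\big)^2\pi(d\mathbf y),\qquad G_B(\mathbf y)=\sum_{\xi\in\mathbf y_B}\big(\psi(\mathbf y)-\psi(\mathbf y\setminus\{\xi\})\big)^2 .$$

A box holds at most $\ell^3$ objects. Delete them one at a time, and apply the Cauchy-Schwarz inequality. Then use the multivariate Mecke formula for the Poisson process, together with (3). This gives

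$$D_B\le\ell^3\int\sum_{\mathbf x\subseteq\mathbf y_B}G_B(\mathbf y\setminus\mathbf x)\,\pi(d\mathbf y)\le\ell^3\sum_{r\le\ell^3}\frac{(\ell^3e^{A\beta})^r}{r!}\int G_B\,d\pi\le\ell^3e^{(1+A\beta)\ell^3}\int G_B\,d\pi .$$

Since $\beta\ell^3=o(\log t)$, the estimate (9) implies $\sum_BD_B\le\delta\ell^{-4}$ for large $n$. Next, (11) and $\int\psi^2d\pi=1$ give

$$\int_{F_B}f\,d\pi\le2D_B+2\ell^{-4}\int\psi(\mathbf y\setminus\mathbf y_B)^2\,\pi(d\mathbf y)\le6D_B+4\ell^{-4}.$$

Thus $\sum_B\int_{F_B}f\,d\pi\le C\delta\ell^{-4}$.

On $F_B$ we still have $U(\mathbf y_{B^\circ})-U_B\le2A\ell^3$. Combining these bounds with (10) and (4), we find

$$\int Uf\,d\pi\le U_\star+3A\sum_Bm_B+\frac V\ell+2A\ell^3\sum_B\int_{F_B}f\,d\pi\le U_\star+\frac{C\delta}{\ell}.$$

The left side is the expected average energy of $J$ visited states. It is therefore at least the expected minimum. □

**Corollary 1.** *For an algorithm defined on all windows of resolution $Q_0$, let*

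$$\mathcal E(n)=\sup_K\ \frac1{\delta(K)}\Big(\mathbb E\min_{j\le n\delta}U(X_j)-U_\star(K)\Big),$$

*the supremum being over these windows. If $n$ is large and the algorithm satisfies (a) or (b), then*

$$\mathcal E(n)\ge\frac{c}{(\log\log n)^{1/3}\,\log\log\log n}.$$

*The algorithm of Theorem 4 satisfies (b) for large $n$, and has $\mathcal E(n)\le C(\log\log n)^{-1/3}$.*

*Proof:* Take the smallest $m$ for which $n\le\exp(2^{c_0\delta(K_m)/3})$. By Theorem 1, $\delta(K_m)$ is of order $\log\log n$. On this window $U\ge U_\star$ everywhere, so Theorem 2 gives $\mathcal E(n)\ge\frac{c_0}2\,\delta^{-1/3}/\log\delta$. The upper bound is Theorem 4. □

### 4.4 Discussion

Theorem 2 applies to an exact sampler, so the delay is not caused by slow passage over energy barriers. It comes from the small volume of the good configurations. Reducing the constant in the logarithmic schedule does not remove it, and neither does replacing the Metropolis-Hastings dynamics by perfect simulation under that schedule.

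The lower bound also holds in a cubic window when a data term is present. Let $W\supset K_m$ be a cube of side $C\delta^{1/3}$, and add to the energy a penalty $A+1$ for each centre in $W\setminus K_m$. By (3), deleting such an object lowers the total energy. So the minimizers are unchanged, and the fourth statement of Theorem 1 remains true. Since $\delta(W)\le C\delta$, the proof of Theorem 2 applies with different constants. A two-valued external field therefore suffices.

## 5 Conclusion and perspectives

For the line pattern of [16] on windows of resolution $Q_0$, the algorithm of that paper converges in $\exp(2^{\Theta(\delta)})$ sweeps in the worst case. Within the classes (a) and (b), no algorithm avoids the double exponential, and none improves the exponent $1/3$ in the worst-case error $(\log\log n)^{-1/3}$.

Three questions remain. First, the two bounds in Corollary 1 differ by a factor $\log\log\log n$, and we do not know which is closer to the truth. Second, our windows are exactly tuned to the hard-core distance. The lower bound is not claimed for generic windows, or for a cube without a data term. Third, Theorem 2 does not cover algorithms that combine rapidly shrinking proposals with much faster, or adaptive, cooling. It shows that avoiding the double exponential requires changing both the proposals and the schedule.
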